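# A Short Proof of Exact SDP Relaxation Bounds for Binary Polynomial Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sakaue, Takeda, Kim and Ito showed that Lasserre's semidefinite programming (SDP) relaxation of order $\lceil (n+d-1)/2\rceil$ is exact for minimizing a polynomial of degree at most $d$ over $\{-1,1\}^n$. They also showed that order $\lceil (n+d-2)/2\rceil$ suffices when every monomial has even degree. We give a short, self-contained proof of both results, including their descriptions of the moment polytopes by the same truncated moment matrices. The first bound comes from an orthonormal basis adapted to a single subspace, and the second follows from the first by fixing one variable. No graph theory or matrix completion theorem is used.

**Keywords.** Binary polynomial optimization problems, Lasserre's hierarchy, truncated moment matrix, sums of squares, orthonormal basis.

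**AMS Classification.** 90C22, 90C09, 90C26.

## 1 Introduction

This paper studies the unconstrained binary polynomial optimization problem (POP)

$$
\begin{array}{ll}\underset{x}{\text{minimize}} & f(x)\\ \text{subject to} & x\in\{-1,1\}^n\end{array}\tag{1}
$$

for a real polynomial $f$ of degree at most $d$. Maximum cut and maximum satisfiability are familiar instances.

Lasserre's hierarchy [9] bounds the optimal value of (1) from below by SDP relaxations of increasing order $\omega$, and the bound is exact at $\omega=n$ [8]. For quadratic forms, Laurent [10] conjectured that $\omega=\lceil n/2\rceil$ is enough. Blekherman, Gouveia and Pfeiffer [2] obtained a weaker version that allows sum-of-squares multipliers, and Fawzi, Saunderson and Parrilo [3] settled the conjecture. Sakaue, Takeda, Kim and Ito [11] then proved exactness at $\omega=\lceil (n+d-1)/2\rceil$ for every $d$, and at $\omega=\lceil (n+d-2)/2\rceil$ when all monomials of $f$ have even degree. They examined tightness numerically. Kurpisz, Leppänen and Mastrolilli [7] proved the first bound tight for odd $n$ and even $d$ with $2\le d<n$.

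The proofs of these two upper bounds known to us all go through the theorem of [3] on sparse sums of squares over finite abelian groups. That theorem rests on the decomposition and completion theorems for positive semidefinite matrices with a chordal pattern [1, 4, 5]. To apply it, one constructs a chordal cover of a Cayley graph, identifies the maximal cliques, and translates each clique into a common set. The even-degree bound in [11] requires a second construction, with cases according to the parities of $n$ and $\omega$.

We prove both main theorems of [11], Theorems 3.2 and 4.3 there, by elementary linear algebra. For nonnegative $f$, every orthonormal basis $(u_i)$ of the functions on the cube gives $f=\sum_i(\sqrt f\,u_i)^2$. We choose the basis so that each $u_i$ either belongs to the subspace $\{\sqrt f\,p:\deg p\le\omega-d\}$ or is orthogonal to it. In the first case $\sqrt f\,u_i$ has low degree. In the second it contains only monomials of high degree, and multiplication by $x_1\cdots x_n$ makes its degree low without changing its square.

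Several ingredients come from earlier work. Multiplying by a monomial inside a square is the key observation of [3]. Propositions 2 and 3 of that paper amount to the identity $f=\sum_i(\sqrt f\,u_i)^2$ for the bases of point indicators and of normalized monomials. The function $\sqrt f$ is also used to compute sparse certificates in [12]. The duality between low and high degrees is the Cayley–Bacharach duality of the cube, which is used in [2]. Our orthogonal splitting is a coordinate-free form of a classical elimination step (see Section 5). The contribution here is the choice of a basis that depends on $f$, from which the degree bound can be read off directly, and the deduction of the even-degree theorem from the general one.

### 1.1 Notation and symbols

- $[n]:=\{1,\dots,n\}$ and $X_n:=\{-1,1\}^n$. The set $X_0$ is a single point.
- $S\Delta T$ is the symmetric difference of $S,T\subseteq[n]$. For $\mathcal T\subseteq 2^{[n]}$, we put $\mathcal T\Delta\mathcal T:=\{S\Delta T:S,T\in\mathcal T\}$.
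- $\mathcal S^k:=\{S\subseteq[n]:|S|\le k\}$, which is empty for $k<0$, and $\mathcal S^k_{\rm even}:=\{S\in\mathcal S^k:|S|\text{ is even}\}$.
- $\mathbb R^{X_n}$ is the space of real functions on $X_n$, with inner product $\langle g,h\rangle:=\sum_{x\in X_n}g(x)h(x)$. Polynomials are regarded as elements of this space. Products, square roots, equalities and inequalities are pointwise on $X_n$.
- $x^S:=\prod_{i\in S}x_i$ is a monomial of degree $|S|$, and $P(\mathcal S):=\operatorname{span}\{x^S:S\in\mathcal S\}$. Thus $P(\mathcal S^k)$ consists of the polynomials of degree at most $k$, and equals $\{0\}$ for $k<0$.

### 1.2 An illustrative example

We will illustrate the constructions on the problem

$$
\begin{array}{ll}\underset{x}{\text{minimize}} & 1+x_1x_2+x_1x_3+x_2x_3\\ \text{subject to} & x\in\{-1,1\}^3.\end{array}\tag{2}
$$

Its objective equals $4$ at $\pm(1,1,1)$ and $0$ at the other six points.

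### 1.3 Organization

Section 2 recalls the definitions and the standard passage from sums of squares to moment matrices. The general bound is proved in Section 3 and the even-degree bound in Section 4. Section 5 relates the argument to the earlier one.

## 2 Preliminaries

### 2.1 Monomials on the cube

Since $x_i^2=1$, we have $x^Sx^T=x^{S\Delta T}$. In particular, the degree of a product is at most the sum of the degrees, and multiplication by $x^{[n]}$ sends a monomial of degree $j$ to one of degree $n-j$.

If $S\ne T$, flipping a coordinate in $S\Delta T$ changes the sign of $x^{S\Delta T}$, so $\langle x^S,x^T\rangle=0$. Hence the $2^n$ monomials form an orthogonal basis of $\mathbb R^{X_n}$.

### 2.2 Moment polytopes and sums of squares

**Definition 2.1.** *The moment polytope of $\mathcal S\subseteq2^{[n]}$ is*
$$\mathcal M(\mathcal S):=\operatorname{conv}\{(x^S)_{S\in\mathcal S}:x\in X_n\}.$$
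*For $\mathcal T\subseteq 2^{[n]}$ and $y\in\mathbb R^{\mathcal T\Delta\mathcal T}$, the truncated moment matrix is $M_{\mathcal T}(y):=(y_{S\Delta T})_{S,T\in\mathcal T}$.*

For $f=\sum_Sc_Sx^S$, the SDP relaxation of order $\omega$ minimizes $\sum_Sc_Sy_S$ subject to $y_\emptyset=1$ and $M_{\mathcal S^\omega}(y)\succeq0$. The next lemma is the usual duality between moments and sums of squares. We include its proof for completeness.

**Lemma 2.2.** *Let $\mathcal S,\mathcal T\subseteq2^{[n]}$ with $\emptyset\in\mathcal S$. Suppose that every nonnegative $f\in P(\mathcal S)$ is a sum of squares of elements of $P(\mathcal T)$. Then $\mathcal S\subseteq\mathcal T\Delta\mathcal T$ and*

$$
\mathcal M(\mathcal S)=\left\{(y_S)_{S\in\mathcal S}\ :\ y\in\mathbb R^{\mathcal T\Delta\mathcal T},\ y_\emptyset=1,\ M_{\mathcal T}(y)\succeq0\right\}.\tag{3}
$$

*Proof.* For $S\in\mathcal S$, the hypothesis places the nonnegative function $1+x^S$ in $P(\mathcal T\Delta\mathcal T)$, so $S\in\mathcal T\Delta\mathcal T$.

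The right side of (3) is convex. It contains $\mathcal M(\mathcal S)$ because, for $x\in X_n$, the choice $y_S=x^S$ gives $M_{\mathcal T}(y)=vv^\top$ with $v=(x^S)_{S\in\mathcal T}$.

Conversely, let $y$ satisfy the conditions in (3), and define a linear functional $L$ on $P(\mathcal T\Delta\mathcal T)$ by $L(x^S):=y_S$. Then $L(1)=1$, and $L(g^2)=a^\top M_{\mathcal T}(y)a\ge0$ for $g=\sum_{S\in\mathcal T}a_Sx^S$. For any $f=\sum_{S\in\mathcal S}c_Sx^S$, the hypothesis applied to $f-\min f$ therefore gives

$$
\sum_{S\in\mathcal S}c_Sy_S=L(f)\ \ge\ \min_{x\in X_n}f(x)=\min_{\ell\in\mathcal M(\mathcal S)}\sum_{S\in\mathcal S}c_S\ell_S .
$$

No hyperplane strictly separates $(y_S)_{S\in\mathcal S}$ from the polytope $\mathcal M(\mathcal S)$, so this point belongs to it. ∎

## 3 Truncation for general binary POPs

Let $n,d\ge0$ be integers, where we do not require $d\le n$. Put $\omega:=\lceil (n+d-1)/2\rceil$, and let $f\in P(\mathcal S^d)$ be nonnegative.

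### 3.1 Constructing an orthonormal basis

Consider the subspace

$$
W:=\{\sqrt f\,p\ :\ p\in P(\mathcal S^{\omega-d})\}\subseteq\mathbb R^{X_n}.
$$

Join orthonormal bases of $W$ and $W^\perp$ to obtain an orthonormal basis $u_1,\dots,u_{2^n}$ of $\mathbb R^{X_n}$. The square matrix with columns $u_i$ is orthogonal, so its rows are unit vectors. That is, $\sum_iu_i(x)^2=1$ for every $x\in X_n$. Multiplying by $f$ gives

$$
f=\sum_{i=1}^{2^n}g_i^2,\qquad g_i:=\sqrt f\,u_i.\tag{4}
$$

### 3.2 Degrees of the summands

There are two kinds of terms in (4).

(i) If $u_i\in W$, then $u_i=\sqrt f\,p$ with $\deg p\le\omega-d$. Hence $g_i=fp$ has degree at most $\omega$.

(ii) If $u_i\in W^\perp$, then $\langle g_i,x^S\rangle=\langle u_i,\sqrt f\,x^S\rangle=0$ whenever $|S|\le\omega-d$. Thus every monomial of $g_i$ has degree at least $\omega-d+1$, and $x^{[n]}g_i$ has degree at most
$$n-(\omega-d+1)\le\omega .$$
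Since $(x^{[n]}g_i)^2=g_i^2$, we may replace $g_i$ by $x^{[n]}g_i$ in (4).

This writes $f$ as a sum of squares of polynomials of degree at most $\omega$. We never divide by $f$, so its zeros need no separate treatment. Together with Lemma 2.2, this proves the following theorem.

**Theorem 3.1** (cf. [11, Theorem 3.2]). *Let $n,d\ge0$ and $\mathcal T:=\mathcal S^{\lceil (n+d-1)/2\rceil}$. Every polynomial of degree at most $d$ that is nonnegative on $X_n$ is, on $X_n$, a sum of squares of elements of $P(\mathcal T)$. Moreover,*

$$
\mathcal M(\mathcal S^d)=\left\{(y_S)_{S\in\mathcal S^d}\ :\ y\in\mathbb R^{\mathcal T\Delta\mathcal T},\ y_\emptyset=1,\ M_{\mathcal T}(y)\succeq0\right\}.
$$

The optimal value of (1) is the minimum of $\sum_Sc_S\ell_S$ over $\ell\in\mathcal M(\mathcal S^d)$. Hence the relaxation of order $\lceil (n+d-1)/2\rceil$ is exact.

### 3.3 Illustrating the construction for example (2)

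Here $n=3$ and $d=\omega=2$, so $W$ is the line spanned by $\sqrt f$. Let $e_\pm$ be the indicator functions of $\pm(1,1,1)$. Take $u_1=(e_++e_-)/\sqrt2\in W$ and $u_2=(e_+-e_-)/\sqrt2\in W^\perp$, and complete the basis with the indicators of the six zeros of $f$. The only nonzero terms in (4) come from

$$
g_1=\frac{1+x_1x_2+x_1x_3+x_2x_3}{\sqrt8},\qquad g_2=\frac{x_1+x_2+x_3+x_1x_2x_3}{\sqrt8}.
$$

The polynomial $g_2$ is cubic but has no constant term, as (ii) predicts. Multiplication by $x_1x_2x_3$ turns it into the quadratic $g_1$, so $f=2g_1^2$.

Order $1$ would not suffice for (2). The values $y_\emptyset=1$, $y_{\{i\}}=0$ and $y_{\{i,j\}}=-1/2$ are feasible at that order and give the objective value $-1/2$.

## 4 Further truncation for even-degree binary POPs

Now let $n\ge1$, let $d\ge0$ be even, and put

$$
\omega:=\left\lceil\frac{n+d-2}{2}\right\rceil,\qquad \mathcal T:=\{S\subseteq[n]:\ |S|\le\omega,\ |S|\equiv\omega\ (\mathrm{mod}\ 2)\}.\tag{5}
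$$

This is the index set of [11, Theorem 4.3]. In [11, Section 4.5], a general problem is made even by adding a variable. We use that standard correspondence in the opposite direction.

### 4.1 Fixing one variable

Let $f\in P(\mathcal S^d_{\rm even})$ be nonnegative. Since $\omega=\lceil((n-1)+d-1)/2\rceil$, Theorem 3.1 in $n-1$ variables gives

$$
f(x_1,\dots,x_{n-1},1)=\sum_ig_i(x_1,\dots,x_{n-1})^2,\qquad\deg g_i\le\omega .
$$

Form $h_i$ from $g_i$ by multiplying by $x_n$ each monomial whose degree differs from $\omega$ in parity. Such a monomial has degree at most $\omega-1$, so $h_i\in P(\mathcal T)$.

The identity $f=\sum_ih_i^2$ holds where $x_n=1$, because $h_i=g_i$ there. Both sides are invariant under $x\mapsto-x$, since $f(-x)=f(x)$ and $h_i(-x)=(-1)^\omega h_i(x)$. The identity therefore holds on all of $X_n$. With Lemma 2.2, we have proved the second theorem.

**Theorem 4.1** (cf. [11, Theorem 4.3]). *Let $n\ge1$, let $d\ge0$ be even, and let $\mathcal T$ be given by (5). Every $f\in P(\mathcal S^d_{\rm even})$ that is nonnegative on $X_n$ is, on $X_n$, a sum of squares of elements of $P(\mathcal T)$. Moreover,*

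$$
\mathcal M(\mathcal S^d_{\rm even})=\left\{(y_S)_{S\in\mathcal S^d_{\rm even}}\ :\ y\in\mathbb R^{\mathcal T\Delta\mathcal T},\ y_\emptyset=1,\ M_{\mathcal T}(y)\succeq0\right\}.
$$

Since $\mathcal T\subseteq\mathcal S^\omega$, the relaxation of order $\lceil (n+d-2)/2\rceil$ is exact for even-degree binary POPs. The case $d=2$ is Laurent's conjecture, first proved in [3].

### 4.2 Illustrating the reduction for example (2)

For (2), formula (5) gives $\omega=2$ and $\mathcal T=\{\emptyset,\{1,2\},\{1,3\},\{2,3\}\}$. We have $f(x_1,x_2,1)=g^2$ with $g=(1+x_1+x_2+x_1x_2)/2$. Multiplying the two linear monomials by $x_3$ gives

$$h=\frac{1+x_1x_3+x_2x_3+x_1x_2}{2}\in P(\mathcal T),$$

and $f=h^2$ on $X_3$. The moment matrix now has size $4$, whereas Theorem 3.1 uses one of size $7$.

## 5 Concluding remarks

We have obtained both exactness bounds of [11], with the same truncated moment matrices, from the single decomposition $\mathbb R^{X_n}=W\oplus W^\perp$.

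The connection with the earlier proof is as follows. Up to scaling, the matrix decomposed in [3] is the Gram matrix of the vectors $\sqrt f\,x^S$, $S\subseteq[n]$. In the setting of Section 3, projecting these vectors onto $W$ and $W^\perp$ splits that matrix into two positive semidefinite matrices. One is supported on the indices with $|S|\le\omega$, and the other on those with $|S|>\omega-d$. This is one step of block Cholesky elimination, and corresponds to the case of two cliques in the chordal decomposition theorem [1, 4], a direct proof of which is given in [6].

Section 3 shows that this one step is all the problem needs. When it is carried out on functions, there is no need to form the Gram matrix, analyze its sparsity pattern, or treat singular blocks. The proof is also constructive: one Gram–Schmidt orthogonalization in $\mathbb R^{X_n}$ produces the certificate.

## References

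[1] J. Agler, J. W. Helton, S. McCullough, and L. Rodman. Positive semidefinite matrices with a given sparsity pattern. *Linear Algebra Appl.*, 107:101–149, 1988.

[2] G. Blekherman, J. Gouveia, and J. Pfeiffer. Sums of squares on the hypercube. *Math. Z.*, 284:41–54, 2016.

[3] H. Fawzi, J. Saunderson, and P. A. Parrilo. Sparse sums of squares on finite abelian groups and improved semidefinite lifts. *Math. Program.*, 160:149–191, 2016. Statement numbers refer to arXiv:1503.01207.

[4] A. Griewank and Ph. L. Toint. On the existence of convex decompositions of partially separable functions. *Math. Program.*, 28:25–49, 1984.

[5] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.*, 58:109–124, 1984.

[6] N. Kakimura. A direct proof for the matrix decomposition of chordal-structured positive semidefinite matrices by Kim et al. Technical Report METR 2009-13, The University of Tokyo, 2009.

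[7] A. Kurpisz, S. Leppänen, and M. Mastrolilli. Tight sum-of-squares lower bounds for binary polynomial optimization problems. arXiv:1605.03019, 2016.

[8] J. B. Lasserre. An explicit exact SDP relaxation for nonlinear 0-1 programs. In *Integer Programming and Combinatorial Optimization*, pages 293–303. Springer, 2001.

[9] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 11:796–817, 2001.

[10] M. Laurent. Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. *Math. Oper. Res.*, 28(4):871–883, 2003.

[11] S. Sakaue, A. Takeda, S. Kim, and N. Ito. Exact semidefinite programming relaxations with truncated moment matrix for binary polynomial optimization problems. *SIAM J. Optim.*, 27(1):565–582, 2017. Statement and section numbers refer to the preprint of January 8, 2016.

[12] J. Yang, K. Ye, and L. Zhi. Computing sparse Fourier sum of squares on finite abelian groups in quasi-linear time. arXiv:2201.03912, 2022.
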